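# Sketching for Overlap Estimation: A Short Proof via Anchors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding the overlaps in a large set of DNA reads is expensive, so reads are usually compared through short sketches. Shomorony and Kamath showed that the overlap of two i.i.d. binary reads can be estimated with mean squared error $D$ from sketches of $O(\log^2(1/D))$ bits, however long the reads are, and that $\Omega(\log(1/D))$ bits are necessary. We give a short proof of their theorem, with better constants. Our sketch lists the occurrences of a fixed family of rare words, and its analysis consists of one recurrence and two union bounds. The argument also covers their noisy model. A refinement achieves $O(\log(1/D))$ bits for error-free reads, which is the optimal order.

## I. Introduction

A genome assembler must decide which pairs of reads overlap, and by how much. Aligning every pair is too slow, so practical tools first reduce each read to a sketch, often built from min-hashes [2], [3]. This raises the question of how many bits a sketch needs for a given accuracy.

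Shomorony and Kamath [1] posed this as a rate-distortion problem. Their main theorem places the optimal sketch size for distortion $D$ between $\Omega(\log(1/D))$ and $O(\log^2(1/D))$. The upper bound, which is the substantial half, comes from a scheme called locational hashing. We review it in Section III. We know of no other proof of the theorem.

We prove the theorem with a scheme that is easier to analyze. Each read lists its occurrences of certain rare words, called *anchors*, giving a short tag and a rounded position for each. A single tag common to both lists reveals the overlap. The scheme can fail only if the overlap has no anchor, a list overflows, or two anchors share a tag. Given one short lemma, each of these events is bounded in one line.

The ingredients are classical. Selecting substrings by their content and fingerprinting them is due to Manber [4], from whom we take the word "anchor"; see also Broder [2]. Winnowing [5] and minimap [6] store fingerprints together with positions, and very short fingerprints are used in [7]. Our words come from the non-overlapping codes of Gilbert [8] and Levenshtein [9]. Rounding positions so that the sketch size does not depend on the read length is the idea of [1]. Our contribution is to combine these into a short proof, and then to close the gap between the two bounds.

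## II. Problem Setting

We use the model of [1]. Fix $\theta_0\in(0,1]$. The unknown parameter $\theta$ lies in $\{0\}\cup[\theta_0,1]$, with $\theta n$ an integer. Let $X$ be a uniformly random binary string of length $(2-\theta)n$. The reads $X_1$ and $X_2$ are its prefix and its suffix of length $n$. Their $\theta n$ common positions form the *overlap*.

**Definition 1.** A $B$-bit scheme consists of deterministic maps $\mathrm{Sk}:\{0,1\}^n\to\{0,1\}^B$ and $\mathrm{Dec}:\{0,1\}^B\times\{0,1\}^B\to[0,1]$. Its estimate is $\hat\theta=\mathrm{Dec}(\mathrm{Sk}(X_1),\mathrm{Sk}(X_2))$.

**Definition 2.** $B(D)$ is the least $B$ such that, for every sufficiently large $n$, some $B$-bit scheme satisfies $\max_\theta E[(\theta-\hat\theta)^2]\le D$.

In [1] the range of the decoder is written as $(0,1)$. This makes no difference here: our distortion bounds have slack, so the outputs $0$ and $1$ can be moved slightly inward.

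**Notation:** $\log$ has base 2, $(x)^+=\max(x,0)$, and $\alpha_0=\theta_0/(2-\theta_0)$. For $x\in[0,1)$, we write $[x]_b=2^{-b}\lfloor 2^bx\rfloor$. We often use $\binom Nr\le(eN/r)^r$.

## III. Locational-Hash-based Sketching

The main theorem of [1] states that, for all sufficiently small $D$,
$$
\frac18\log\frac{1-\theta_0}{D}\;\le\;B(D)\;\le\;\frac{24^2}{\alpha_0^2}\ln^2\frac3D. \tag{1}
$$
The scheme behind (1) draws several random lexicographic orders. For each order it stores the rounded position of the least suffix of the read. If both reads select the same place in $X$, the stored positions differ by about $1-\theta$. The decoder uses the most frequent difference, provided that it is frequent enough. Related hashes that track a shift are studied in [11], with an emphasis on sublinear running time.

Two features make the analysis delicate. First, a least suffix depends on the whole read, so the two reads often select different places. Second, the decoder cannot tell when this has happened. The proof therefore needs a bound on the distribution of the wrong differences [1, Lemma 1] and independence across orders. It then uses a supermartingale argument to show that no wrong difference is frequent [1, Lemma 2], and a concentration bound for the right ones.

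Our scheme avoids both features. Whether a place is selected depends only on a short window there, and a tag tells the decoder whether two selected places are the same. None of these four steps is then needed, and neither is shared randomness.

## IV. Main Results

We prove the following sharper form of (1).

**Theorem 1.** *For fixed $\theta_0$ and all sufficiently small $D$,*
$$
\frac14\log\frac{(1-\theta_0)^2}{D}-1\;\le\;B(D)\;\le\;\frac{37}{\theta_0}\log^2\frac1D. \tag{2}
$$

The upper bound implies the one in (1), because $37/\ln^22<78<24^2$ and $\alpha_0^2\le\theta_0$. The lower bound implies the one in (1) once $D\le2^{-8}(1-\theta_0)^3$. For $\theta_0=1$ both lower bounds are vacuous.

### A. Anchors

Let $k>t\ge1$ be integers. To each *tag* $\tau\in\{0,1\}^t$ we associate the word
$$
w_\tau=0^k\,1\,\tau\,1 .
$$
An *anchor* of a string is an occurrence of some $w_\tau$ lying entirely inside that string. Its position is the index of its first bit. We write
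$$
\ell=k+t+2,\qquad p=2^{-\ell},\qquad \lambda=n2^tp=n2^{-k-2}.
$$
Thus each word has length $\ell$ and fills a given window with probability $p$, and a read has about $\lambda$ anchors on average.

### B. Anchor-based Sketching

Given a positive integer $b$, set $t=2b$ and $L=\lceil12b/\theta_0\rceil$, and choose $k$ so that
$$
b/\theta_0\le\lambda<2b/\theta_0 . \tag{3}
$$
For all large $n$ this gives $k>t$, as required.

**Encoder.** List the first $L$ anchors of the read, or all of them if there are fewer. An anchor with tag $\tau$ and position $m$ is stored as $(\tau,[m/n]_b)$. With one more bit per slot to mark unused slots, the sketch has $B=(3b+1)L$ bits.

**Decoder.** Look for entries $(\tau,y_1)$ in $\mathrm{Sk}(X_1)$ and $(\tau,y_2)$ in $\mathrm{Sk}(X_2)$ with the same tag. If such a pair exists, take the first one and output $\hat\theta=1-(y_1-y_2)^+$. Otherwise output $\hat\theta=0$.

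## V. Extensions to Noisy Reads and to the Optimal Order

The two results in this section are not needed for Theorem 1. They are proved in Appendices C and D.

In the noisy model of [1], each bit of each read is flipped independently with probability $\varepsilon_n$, where $\varepsilon_n\log n\to\beta<\infty$. An anchor in the overlap survives in both reads with probability about $e^{-2\beta}$, so it suffices to use $e^{2\beta}$ times as many anchors.

**Theorem 2.** *In the noisy model, (2) holds for all sufficiently small $D$, with its upper bound multiplied by $e^{2\beta}$.*

This implies [1, Theorem 2], in which the upper bound of (1) is multiplied by $e^{12\beta}$.

We now return to error-free reads. The square in (2) arises because each of $\Theta(b)$ anchors carries $\Theta(b)$ bits. But all shared anchors report the same shift, so each can instead carry a constant-size symbol of an error-correcting code for that shift.

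**Theorem 3.** *For error-free reads there is a constant $C(\theta_0)$ such that $B(D)\le C(\theta_0)\log(1/D)$ for all $0<D\le1/8$. Hence, for fixed $\theta_0<1$, we have $B(D)=\Theta(\log(1/D))$ as $D\to0$.*

## VI. Proof of Main Result

We prove the upper bound in (2) here. The following lemma is proved in Appendix A, and the lower bound in Appendix B.

**Lemma 1.** *Let $Y$ be a uniformly random binary string of length $N$.*

*(a) Any $r$ distinct (position, tag) pairs are all anchors of $Y$ with probability at most $p^r$.*

*(b) For any set $T$ of tags, $Y$ has no anchor with a tag in $T$ with probability at most $2e^{-N|T|p}$.*

Fix $\theta$ and consider three events:

- $\mathcal E_1$: $\theta>0$ and the overlap contains no anchor.
- $\mathcal E_2$: one of the reads has more than $L$ anchors.
- $\mathcal E_3$: two distinct anchors of $X$ have the same tag.

We apply Lemma 1(b) to the first, and Lemma 1(a) with a union bound to the other two. By (3),
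$$
\begin{aligned}
\Pr(\mathcal E_1)&\le2e^{-\theta_0\lambda}\le2e^{-b},\\
\Pr(\mathcal E_2)&\le2\binom nL(2^tp)^L\le2(e\lambda/L)^L\le2^{1-L}\le2^{1-12b},\\
\Pr(\mathcal E_3)&\le\binom{2n}{2}2^tp^2\le2\lambda^22^{-t}\le8(b/\theta_0)^2\,4^{-b}.
\end{aligned}
$$

Suppose that none of the three events occurs. Then each sketch lists all the anchors of its read, and the tags common to both sketches are exactly those of the anchors in the overlap. If $\theta=0$ there are none, so $\hat\theta=0$. If $\theta>0$ there is at least one, and the positions of that anchor in the two reads satisfy $m_1-m_2=(1-\theta)n$. Both rounding errors lie in $[0,2^{-b})$, so $|\theta-\hat\theta|<2^{-b}$.

The error never exceeds 1. Hence, for every $\theta$,
$$
E[(\theta-\hat\theta)^2]\le4^{-b}+2e^{-b}+2^{1-12b}+8(b/\theta_0)^2\,4^{-b}. \tag{4}
$$
The right side does not depend on $n$ and is $o(2^{-b})$. Take $b=\lceil\log(1/D)\rceil$. For small $D$ the distortion is below $D$, and
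$$
B=(3b+1)\left\lceil\frac{12b}{\theta_0}\right\rceil=\frac{36+o(1)}{\theta_0}\log^2\frac1D\le\frac{37}{\theta_0}\log^2\frac1D. \qquad\blacksquare
$$

## VII. Discussion

The upper bound of [1] reduces to three facts: with high probability the overlap contains an anchor, the reads contain few anchors, and the tags are distinct. The resulting scheme is explicit. Its encoder finds the anchors in one scan of the read, and if the lists are sorted by tag, its decoder needs only one merge.

Theorem 3 settles the order of $B(D)$, but its constant is large and its decoder tries $\mathrm{poly}(1/D)$ candidate shifts. We leave open the best constant, and whether the optimal order is possible with decoding time linear in the sketch size.

## Appendix

### A. Proof of Lemma 1

Distinct anchors occupy disjoint windows. Indeed, suppose that one anchor starts inside another, after its first bit. It then covers the final 1 of the earlier anchor, so its $k$ leading zeros lie inside the earlier anchor. This is impossible, because $t<k$ means that $0^k$ occurs in $w_\tau$ only as a prefix. The probability in (a) is therefore $0$ or $p^r$.

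For (b) we use the recurrence behind Levenshtein's bound on non-overlapping codes (see [10, proof of Theorem 2]). Count only anchors with tags in $T$, and put $\pi=|T|p$. Let $q_i$ be the probability that the first $i$ bits of $Y$ contain no anchor. By disjointness, the first anchor ends at $i\ge\ell$ exactly when an anchor ends at $i$ and the first $i-\ell$ bits contain none. These two events are independent, so
$$
q_{i-1}-q_i=\pi q_{i-\ell}\ge\pi q_{i-1}. \tag{5}
$$
Thus $q_i\le e^{-\pi}q_{i-1}$ for $i\ge\ell$. This gives $q_N\le e^{-\pi(N-\ell)}$, which also holds trivially for $N<\ell$. Finally, $\pi\ell\le(2k+1)2^{-k-2}<\ln2$. $\blacksquare$

### B. Lower Bound on Sketch Size

This is the counting argument of [1], with tighter constants. A decoder has at most $4^B$ outputs, and they cut $[\theta_0,1]$ into at most $4^B+1\le2\cdot4^B$ intervals. The midpoint of the longest interval is at distance at least $(1-\theta_0)4^{-B-1}$ from every output. Rounding it up to a multiple of $1/n$ gives an admissible $\theta$, so distortion $D$ requires
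$$
\sqrt D\ge(1-\theta_0)4^{-B-1}-1/n .
$$
Letting $n\to\infty$ and taking logarithms gives the lower bound in (2). This completes the proof of Theorem 1. $\blacksquare$

### C. Proof of Theorem 2

The lower bound used only the number of decoder outputs, so it still holds. For the upper bound, run the scheme of Section IV with $\theta_0$ replaced by $\theta_1=\theta_0e^{-2\beta}$. Fix $b$ and let $n\to\infty$. Since $\ell=\log n+O(1)$, we have $s_n:=(1-\varepsilon_n)^{2\ell}\to e^{-2\beta}$. We revisit the three events.

*No shared anchor.* Call an anchor in the overlap *clean* if none of its bits is flipped in either read. Clean anchors are disjoint, and being a clean anchor depends only on the source and noise inside the window. So (5) holds for clean anchors with $\pi=s_n2^tp$. For $\theta>0$, there is no clean anchor with probability at most $2e^{-\theta_0s_n\lambda}\le2e^{-b}+o(1)$.

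*Overflow.* Each noisy read is uniformly distributed, so the bound on $\Pr(\mathcal E_2)$ is unchanged.

*False match.* Index both reads by position in $X$. Consider the event that $w_\tau$ occurs at $i$ in the first noisy read and at $i+d$ in the second, where $d\ne0$. If $|d|\ge\ell$, it has probability at most $p^2$. Otherwise the two shifted copies of $w_\tau$ disagree at some fixed position, because anchors cannot overlap. Three independent events are then necessary:

- The first window holds $w_\tau$, which has probability $p$.
- The $|d|$ bits of the second window outside the first take prescribed values, which has probability $2^{-|d|}$.
- Exactly one read is flipped at the position of disagreement, which has probability at most $2\varepsilon_n$.

Summing over $\tau$, $i$ and $d$, a false match has probability at most $\lambda^22^{-t}+4\lambda\varepsilon_n$.

Outside these three failures the decoder behaves as in Section VI. So (4) holds with $\theta_1$ in place of $\theta_0$, plus a term that tends to zero as $n\to\infty$, uniformly in $\theta$. The same choice of $b$ finishes the proof. $\blacksquare$

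### D. Proof of Theorem 3

*Parameters.* Fix a power of two $c\ge128$ with $c^{21}e^{-c\theta_0/2}\le1/4$. Let $b\ge4$ be the power of two with $\log(1/D)\le b<2\log(1/D)$. Define $t$, $v$ and $k$ by
$$
U:=2^t=c^3b,\qquad 2^v=32c^3,\qquad c^{-2}\le np<2c^{-2}.
$$
Again $k>t$ for large $n$. Write $\|x\|$ for the distance from $x$ to the nearest integer.

*Multipliers.* We use multiplicative hashing, whose approximate linearity is a standard tool (see, e.g., [12]). There are numbers $a_\tau\in[0,1)$, one for each tag, such that
$$
\#\{\tau:\|a_\tau d\|<2^{1-v}\}<b\quad\text{for every integer } d \text{ with } 1\le|d|\le2^b. \tag{6}
$$
To see this, draw them independently and uniformly. Each $a_\tau d$ is then uniform modulo 1, and it suffices to consider $d>0$. So (6) fails with probability at most $2^b\binom Ub(2^{2-v})^b\le(e/4)^b<1$. Fix numbers that satisfy (6).

*Encoder.* For each tag $\tau$, store one bit saying whether $w_\tau$ occurs in the read. If it does, let $m$ be its first position, put $z_\tau=\lfloor2^bm/n\rfloor$, and store $\sigma_\tau=[a_\tau z_\tau\bmod1]_v$. This takes $(v+1)U\le2(v+1)c^3\log(1/D)$ bits, and $c$ and $v$ depend only on $\theta_0$.

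*Decoder.* Subscripts 1 and 2 indicate the read. A tag present in both reads *votes* for each $d\in\{0,\dots,2^b\}$ with
$$
\|\sigma_{1,\tau}-\sigma_{2,\tau}-a_\tau d\|<2^{-v}.
$$
Output $1-d2^{-b}$ for the least $d$ with at least $3b$ votes. If there is no such $d$, output $0$.

*Failure events.* Call a tag *repeated* if at least two anchors of $X$ carry it. By Lemma 1(a), there are $b$ or more repeated tags with probability at most
$$
\binom Ub\left(\binom{2n}2p^2\right)^b\le(ec^3\cdot8c^{-4})^b\le4^{-b}.
$$
If $\theta>0$ and fewer than $7b$ distinct tags occur in the overlap, then some set of $U-7b\ge U/2$ tags is absent from it. By Lemma 1(b), this has probability at most
$$
\binom U{7b}\,2e^{-\theta_0npU/2}\le2\left(c^{21}e^{-c\theta_0/2}\right)^b\le2\cdot4^{-b}.
$$

*Correctness.* Suppose that neither event occurs. Call a tag *good* if it is present in both reads and is not repeated. A good tag belongs to a single anchor, which lies in the overlap. So $d_\tau=z_{1,\tau}-z_{2,\tau}$ is the floor or the ceiling of $2^b(1-\theta)$. Moreover, $\tau$ votes for $d_\tau$, since both truncation errors lie in $[0,2^{-v})$.

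If $\theta=0$, no tag is good. Fewer than $b$ tags vote, and the output is $0$.

If $\theta>0$, at least $6b$ tags are good, so one of the at most two values of $d_\tau$ receives at least $3b$ votes. Conversely, let $d$ receive at least $3b$ votes. More than $2b$ of them come from good tags, and at least $b$ of those tags share one value $d_\tau=d'$. Each of these votes for both $d$ and $d'$, so it satisfies $\|a_\tau(d-d')\|<2^{1-v}$. By (6) we have $d=d'$, and hence $|\theta-\hat\theta|<2^{-b}$.

The distortion is therefore at most $4\cdot4^{-b}<2^{-b}\le D$ for every $\theta$. Appendix B gives the matching lower bound. $\blacksquare$
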